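# Non-Unique Minimizers of Convex Curvature Integrals at Fixed Length and Area: A Reduction to Wirtinger's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shape optimization is one source of the non-isolated minimizers that motivate the second order conditions of Gavriel and Vinter. We ask which shapes satisfy conditions of this kind. The problem considered is to minimize $\int L(\kappa)\,ds$ over closed curves of given length and signed area in the plane, the sphere or the hyperbolic plane. Here $\kappa$ is the curvature, $L$ is any $C^3$ function with $L''>0$, and self-intersections are allowed. At a non-circular extremal, the symmetries supply a change of variables that turns the second variation into Wirtinger's form $\int(\chi'^2-\chi^2)$ on a circle of length $2\pi w$, for an integer $w$. The extremal is a weak local minimizer if and only if $w=1$. If it is a simple curve, its Morse index is its number of vertices minus four, whatever $L$ may be. In the plane we prove more: for each length, area and turning number there is at most one weak local minimizer up to symmetry, and it is a global minimizer in its class.

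**Keywords:** Optimal Control, Shape Optimization, Second Variation, Morse Index.

## 1 Introduction

Second order tests decide whether a solution of the first order conditions is a local minimizer. When a problem has a continuous symmetry, the second variation vanishes along the orbit of the extremal, and one can only ask for coercivity in the remaining directions. Gavriel and Vinter [5] give tests of this kind. They name two areas of application, periodic control and shape optimization with Euclidean invariance, and work out the first.

This paper concerns the second. *Which shapes have a second variation that is coercive transversally to their own orbit?* We take the basic invariant problem: the control is the curvature $\kappa$ of a closed curve, the length and area are prescribed, and the cost is $\int L(\kappa)\,ds$ with $L''>0$. The Riccati test of [5] never applies to a non-circular extremal of this problem, because the orbit is too large (Section 3). But the orbit is then large enough to determine the second variation. This gives an answer that does not depend on $L$. For example, a simple non-circular extremal is a weak local minimizer exactly when it has four vertices.

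Most earlier work with both constraints concerns $L=\kappa^2$, the elastic ring of Tadjbakhsh and Odeh [15]. Watanabe [16] proved uniqueness of the planar minimizer near the circle. The planar extremals have been described by elliptic functions, and their branches studied, in [1], [17] and, for general turning number, [13]. For this integrand, the description of minimizers in Theorem 4.3 overlaps with that work. See [3] for convex curves and [6] for the other two geometries.

Without the area constraint, the stable closed planar elasticae are the circles and the once covered figure eight [10], [14]. Miura and Yoshizawa [12] extended this to $|\kappa|^q$, $q>1$, and obtained necessary conditions for a wide class of integrands, including degenerate ones excluded here. Variational formulae for general integrands on the sphere appear in [2]. To our knowledge, the reduction to Wirtinger's form is new, as are the index formula and the uniqueness theorem for general $L$.

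Several tools are borrowed. The Killing field attached to an extremal goes back to Langer and Singer [9]. The relation between curvature and distance from a centre, and a reduction of the order of the linearized equation, appear for $L=\kappa^2$ in [1]. Computing an index by counting zeros is classical [4], as are Picone's identity and the treatment of a linear constraint through an inhomogeneous Jacobi equation [11]. Lemma 5.4 is modelled on Minkowski's inequality for mixed areas.

**Notation.** A dot denotes differentiation with respect to arclength $s$. The unit tangent is $\mathbf t$, and $\mathbf n$ is its rotation through $\pi/2$. The Euclidean plane is identified with $\mathbb C$. A *vertex* is a zero of $\dot\kappa$. Integrals without limits are over the whole closed curve.

## 2 Problem Formulation and Preliminary Concepts

We work on the oriented plane, unit sphere or hyperbolic plane, of Gauss curvature $K=0,1,-1$ respectively. Consider the problem

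$$
(P)\quad\begin{cases}
\text{Minimize } J:=\int_0^T L(\kappa(s))\,ds\\
\text{subject to } \dot x=\mathbf t,\quad \nabla_s\mathbf t=\kappa\,\mathbf n,\\
(x,\mathbf t)(T)=(x,\mathbf t)(0),\quad \mathcal A=A .
\end{cases}
$$

Here $\mathcal A:=\frac12\int x\wedge\dot x$ if $K=0$, and $\mathcal A:=K^{-1}(2\pi-\int\kappa)$ otherwise. For a positively oriented simple curve this is the enclosed area. The standing hypothesis is:

(H) $L$ is of class $C^3$ on an open interval $I$, and $L''>0$ on $I$.

A *control* is a measurable function $\kappa$ with values in a compact subset of $I$. A curve satisfying the constraints is *admissible*. It is a *weak local minimizer* if it minimizes $J$ among admissible curves whose controls are sufficiently close to its own in $L^\infty$. A *circle* is a closed curve of constant curvature, possibly multiply covered. Two curves are *equivalent* if they differ by an orientation preserving isometry and a shift of $s$.

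For a family of unit speed curves write $\partial_\varepsilon x=e\mathbf t+f\mathbf n$, $\nabla_\varepsilon\mathbf t=\varphi\mathbf n$ and $\partial_\varepsilon\kappa=v$. Commuting derivatives gives

$$
\dot e=\kappa f,\qquad \dot f=\varphi-\kappa e,\qquad \dot\varphi=v-Kf. \tag{1}
$$

For closed curves, $\partial_\varepsilon\mathcal A=-\int f$. A *variation* is a solution $V=(e,f,\varphi)$ of (1) with $v\in L^2_{\rm loc}$. It is *admissible* if it is $T$-periodic and $\int f=0$.

The adjoint system, with a constant multiplier $p$ for the area, is

$$
\dot M=g,\qquad \dot g=b-\kappa h,\qquad \dot h=\kappa g,\qquad\text{where } b:=p-KM. \tag{2}
$$

Solutions of (1) and (2) satisfy

$$
\frac{d}{ds}(M\varphi-gf-he)=Mv-pf. \tag{3}
$$

A closed curve is an *extremal* if (2) has a $T$-periodic solution with $M=L'(\kappa)$.

**Lemma 2.1.** *At a non-circular admissible curve the linearized constraints are surjective. Every non-circular weak local minimizer is an extremal.*

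*Proof.* Up to an invertible recombination, the linearized constraints are $V\mapsto(V(T)-V(0),\int f)$. By (3), a covector annihilating the range gives a periodic solution of (2) with $M\equiv0$. Then $g=0$, $h$ is constant and $p=\kappa h$. Since $\kappa$ is not constant, $h=p=0$. So the multiplier rule holds in normal form, and by (3) it reads $M=L'(\kappa)$. $\square$

Take a non-circular extremal and put $a:=L''(\kappa)$. Then $\kappa$ is $C^2$ and $\dot\kappa=g/a$. Since $\dot h=\kappa\dot M$, we have $h=H(M)$, where $H'=(L')^{-1}$. In particular $H$ is strictly convex. Thus $M$ is a non-constant periodic solution of

$$\ddot M=p-KM-H(M)H'(M).$$

Such a solution is even about each critical point, and its critical points are nondegenerate. So the curve has $2k$ vertices for some $k\ge1$, at spacing $\sigma:=T/(2k)$.

We place $s=0$ at a minimum of $\kappa$. Then $\kappa,M,h,b$ are even, $g$ is odd, all five are $2\sigma$-periodic, and

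$$
g>0\ \text{ on }(0,\sigma),\qquad \dot g(0)>0>\dot g(\sigma). \tag{4}
$$

## 3 Second Order Conditions

Fix a non-circular extremal. For a variation $V$ define

$$
z:=ge-hf,\qquad \zeta:=av-z,\qquad Q(V):=\int v\,\zeta\,ds .
$$

**Proposition 3.1.** *Along a smooth family of admissible curves passing through the extremal with tangent $V$, the second derivative of $J$ is $Q(V)$. At a weak local minimizer, $Q(V)\ge0$ for all admissible $V$ with bounded $v$.*

*Proof.* Keep $(M,g,h)$ fixed and use the variation $V_\varepsilon$ of the curve with parameter $\varepsilon$. The right side of (3) gains the term $(\kappa_\varepsilon-\kappa)(ge_\varepsilon-hf_\varepsilon)$. Integrating, we obtain

$$
\frac{dJ}{d\varepsilon}=\int\big(L'(\kappa_\varepsilon)-L'(\kappa)\big)v_\varepsilon-\int(\kappa_\varepsilon-\kappa)(ge_\varepsilon-hf_\varepsilon).
$$

Divide by $\varepsilon$ and let $\varepsilon\to0$. By Lemma 2.1 and the implicit function theorem, every admissible $V$ with bounded $v$ is tangent to such a family. $\square$

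The *index* of the extremal is the largest dimension of a space of admissible variations on which $Q$ is negative definite.

Variations with $v=0$ are called *rigid*. They are the restrictions of Killing fields, so they are admissible and form a space of dimension three. Two variations will have a special role:

$$
V_*:=(h,g,b),\qquad V_\sharp:=(1,0,\kappa).
$$

The first is rigid, by (2). The second generates shifts of $s$ and has $v=\dot\kappa$. The rigid variations and $V_\sharp$ span the four dimensional tangent space $\mathcal S$ of the orbit.

The state $(x,\mathbf t)$ has only three dimensions. So, wherever the period is taken to start, some non-zero $V\in\mathcal S$ vanishes at both ends, and $Q(V)=0$. If the Riccati equation had a solution on the closed period interval, completing the square would give $Q(V)>0$. Hence condition (i) of [5, Theorem 4.2] always fails here.

## 4 Conditions for Local and Global Optimality

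**Definition 4.1.** Take a rigid variation $(e,f,\varphi)$ that is not a multiple of $V_*$. The *twist* $w$ of the extremal is half the number of zeros of $g\dot f-\dot gf$ in $[0,T)$.

Lemma 5.1 shows that $w$ is a positive integer, independent of the choice made.

**Theorem 4.2.** *Assume (H). Take a non-circular extremal of $(P)$, in any of the three geometries, with $2k$ vertices and twist $w$.*

*(a) The index lies between $w-1$ and $2w-1$. If $w\le k$, it equals $2w-2$, and the null space of $Q$ on admissible variations is exactly $\mathcal S$.*

*(b) The extremal is a weak local minimizer if and only if $w=1$. In that case $Q$ is coercive on every closed complement of $\mathcal S$ in the space of admissible variations.*

*(c) If the curve is simple, then $w=k-1$. Its index is therefore its number of vertices minus four.*

In the plane, let $m:=\frac1{2\pi}\int\kappa$ be the turning number. A reflection, with $L(\kappa)$ replaced by $L(-\kappa)$, reduces matters to $m\ge0$. For $m\geq1$, let $A_m:=T^2/(4\pi m)$ be the area of the $m$-fold circle.

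**Theorem 4.3.** *Assume (H) and $K=0$. Fix $T$, $A$ and $m\ge0$, and consider the class of admissible curves with turning number $m$.*

*(a) Up to equivalence, the class contains at most one weak local minimizer. If there is one, it minimizes $J$ over the whole class.*

*(b) For $m\ge1$, this minimizer has $2(m+1)$ vertices if $A<A_m$, is a circle if $A=A_m$, and has $2(m-1)$ vertices if $A>A_m$. The last case requires $m\geq2$. For $m=0$ it has two vertices.*

*(c) A minimizer exists if the class is non-empty, $I=\mathbb R$ and $L(\kappa)/|\kappa|\to\infty$ as $|\kappa|\to\infty$.*

**Comments.**

(i) By Theorem 4.2(b), there is no gap between the necessary and the sufficient second order conditions at non-circular extremals.

(ii) Theorem 4.3 allows self-intersections. It does not address the problem in which curves are forbidden to cross themselves. We make no global claim for $K\ne0$, and we do not determine the exact index when $w>k$.

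The proofs follow the reduction developed in the next section.

## 5 A Reduction to Wirtinger's Form

Fix a non-circular extremal. To each variation $V$ attach the scalar function

$$
\eta:=g\dot f-\dot gf=g\varphi-bf-\kappa z=\det(V_\sharp,V_*,V). \tag{5}
$$

From (1) and (2) we find $\dot z=be-h\varphi$ and $\frac d{ds}(g\varphi-bf)=gv+\kappa\dot z$. Hence

$$
\dot\eta=\dot\kappa\,\zeta,\qquad g\dot z-\dot gz=-h\eta. \tag{6}
$$

For two variations, expansion gives

$$
z_1\eta_2-z_2\eta_1=g\,\omega(V_1,V_2),\qquad \omega(V_1,V_2):=\det(V_*,V_2,V_1). \tag{7}
$$

If both are rigid then $\omega$ is constant, since the system (1) has trace zero.

The vectors $V_\sharp(s)$ and $V_*(s)$ are independent for every $s$, because $V_*-hV_\sharp=(0,g,\dot g)\neq0$. If $\eta\equiv0$, then $v=z/a$ by (6), so $V$ is determined by $V(0)$. By (5), therefore,

$$
\eta\equiv0\iff V\in\mathcal S_0:=\operatorname{span}\{V_\sharp,V_*\}. \tag{8}
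$$

The maps

$$
V\mapsto V(\cdot+2\sigma),\qquad V\mapsto\rho V:=(-e,f,-\varphi)(-\,\cdot) \tag{9}
$$

preserve variations and rigid variations. They replace $\eta$ by $\eta(\cdot+2\sigma)$ and $\eta(-\,\cdot)$, and they act on $\mathcal S_0$ as $+1$ and $-1$ respectively. On $T$-periodic functions they generate a finite dihedral group $\mathcal G$.

**Lemma 5.1.** *There are rigid variations $V_1,V_2$ with $\omega(V_1,V_2)=1$ such that*

$$
\eta_1+i\eta_2=Re^{i\psi},\qquad \psi(0)=0,\qquad \dot\psi=\frac{g^2}{aR^2},
$$

*where $R$ is positive, even and $2\sigma$-periodic. Moreover $\psi(T)=2\pi w$.*

*Proof.* By (8), the functions $\eta$ of rigid variations form a two dimensional space, on which $\mathcal G$ acts. Take a basis $\eta_1,\eta_2$ that is orthonormal for a $\mathcal G$-invariant inner product. Then $R^2:=\eta_1^2+\eta_2^2$ is $\mathcal G$-invariant.

The vectors $V_*,V_1,V_2$ span $\mathbb R^3$ at every $s$. So $\omega\neq0$, and $R>0$ by (5). By scaling, reordering and rotating the basis we arrange that $\omega=1$ and $\psi(0)=0$. By (6) and (7),

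$$R^2\dot\psi=\eta_1\dot\eta_2-\eta_2\dot\eta_1=g^2/a.$$

Thus $\psi$ is strictly increasing, and $\psi(T)$ is a positive multiple of $2\pi$. Every non-zero combination of $\eta_1,\eta_2$ has $\psi(T)/\pi$ zeros in $[0,T)$. $\square$

It follows that $w$ is the absolute value of the winding number of $\eta_1+i\eta_2$ for *any* basis. So $w$ is locally constant in continuous families of non-circular extremals.

We now use $\psi$ as the independent variable and denote $d/d\psi$ by a prime. Put

$$
\chi:=\eta/R,\qquad \Lambda:=\psi(\sigma)=\pi w/k .
$$

The group $\mathcal G$ acts on $\chi$ through $\psi\mapsto\psi+2\Lambda$ and $\psi\mapsto-\psi$.

**Theorem 5.2.** *For every $T$-periodic variation, $\chi$ belongs to $W^{1,2}(\mathbb R/2\pi w\mathbb Z)$ and*

$$
Q(V)=q(\chi):=\int_0^{2\pi w}(\chi'^2-\chi^2)\,d\psi .
$$

*Proof.* Let $V_0:=V_1+iV_2$, with associated functions $\eta_0,z_0$, and put $\Omega:=z_0/\eta_0$. By (6), $\dot\eta_0=-\dot\kappa\,\Omega\,\eta_0$. Hence

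$$\dot\kappa(\zeta+\Omega\eta)=\dot\eta-\eta\dot\eta_0/\eta_0=R\dot\psi(\chi'-i\chi).$$

Away from the vertices this says

$$
\zeta+\Omega\eta=\frac gR(\chi'-i\chi). \tag{10}
$$

Since $\zeta\in L^2$ and $\chi$ is continuous, it follows that $\chi\in W^{1,2}$.

The function $F:=\eta\,\omega(V,V_0)/\eta_0$ is absolutely continuous and periodic. Away from the vertices, (7) gives

$$F=\eta\,\frac zg-\frac{\eta^2}{\eta_0}\,\frac{z_0}{g}.$$

Differentiate using (6). The two terms $h\eta^2/g^2$ cancel, leaving $a\dot F=\zeta z-2\Omega\eta\zeta-\Omega^2\eta^2$. As $av=\zeta+z$, we obtain

$$
v\zeta=\frac{(\zeta+\Omega\eta)^2}{a}+\dot F=(\chi'-i\chi)^2\,\dot\psi+\dot F .
$$

Integrate and take real parts. $\square$

It remains to control which functions $\chi$ come from admissible variations. The next two lemmas give a sufficient and a necessary condition.

**Lemma 5.3.** *Every smooth $2\pi w$-periodic function $\chi$ whose average over $\mathcal G$ is zero comes from an admissible variation with bounded $v$.*

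*Proof.* For any smooth periodic $\chi$, put $\eta=R\chi$ and define $\zeta$ by the real part of (10). Then $\zeta$ is continuous and $\dot\eta=\dot\kappa\zeta$. Solve (1) on $\mathbb R$ with the feedback $v=(\zeta+z)/a$, from an initial value giving the correct $\eta(0)$. By (6), the solution $V$ has the prescribed $\eta$. By (8), it is unique modulo $\mathcal S_0$, and

$$D(\chi):=V(\cdot+T)-V$$

is a well defined linear map into $\mathcal S_0$.

The map $D$ is invariant under the first operation in (9). It is also invariant under the second, since

$$(\rho V)(\cdot+T)-\rho V=\rho\big(V(\cdot-T)-V\big)=\rho(-D(\chi))=D(\chi).$$

So $D(\chi)=0$ when $\chi$ has average zero. On $\ker D$, the functional $\chi\mapsto\int f$ is well defined and $\mathcal G$-invariant, so it too vanishes at such $\chi$. $\square$

Write $\mu:=M-\frac12(M(0)+M(\sigma))$, and let $[-\delta,\delta]$ be its range. Choose constants $h_*,\kappa_*$ such that

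$$B:=h_*+\kappa_*\mu-h$$

vanishes at the vertices. Since $H$ is strictly convex, $B>0$ elsewhere and $\kappa(0)<\kappa_*<\kappa(\sigma)$. We have $\dot B=(\kappa_*-\kappa)g$. By (4) and l'Hôpital's rule, $B/g^2$ extends to a positive continuous function. Define the finite positive measure

$$d\beta:=BRg^{-2}\,ds,$$

which we also regard as a measure in the variable $\psi$.

**Lemma 5.4.** *(a) If $V$ is $T$-periodic and $\kappa_*\int f=0$, then $\int\chi\,d\beta=0$.*

*(b) If $w\le k$, there are a constant $E>0$ and a positive $u\in W^{1,2}(\mathbb R/2\pi w\mathbb Z)$ such that the bilinear form of $q$ satisfies $q(u,\chi)=-E\int\chi\,d\beta$ for all $\chi$.*

*Proof.* (a) The function $Bf/g$ is continuous and periodic, and

$$\frac d{ds}\frac{Bf}{g}=(\kappa_*-\kappa)f+\frac{B\eta}{g^2}.$$

Integrate, noting that $\int\kappa f=\int\dot e=0$.

(b) By (2), $\frac d{ds}(g^2+h^2)=2bg$. So $g^2+h^2$ is a polynomial in $\mu$ of degree at most two, in which $\mu^2$ has coefficient $-K$. It agrees with $(h_*+\kappa_*\mu)^2$ at $\mu=\pm\delta$. Hence

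$$
g^2+h^2=h_*^2+2h_*\kappa_*\mu+\kappa_*^2\delta^2+K(\delta^2-\mu^2),\qquad b=h_*\kappa_*-K\mu .
$$

Define

$$
E:=h_*^2+K\delta^2,\qquad Z:=h_*\mu+\kappa_*\delta^2,\qquad U:=E-h_*h+\kappa Z .
$$

Then $\dot U=\dot\kappa Z$, and the preceding formulae give

$$
g\dot Z-\dot gZ-hU=h_*(g^2+h^2)-bZ-Eh=EB, \tag{11}
$$

$$
U(0)=\delta\dot g(0)>0,\qquad U(\sigma)=-\delta\dot g(\sigma)>0. \tag{12}
$$

Put $u:=U/R$, regarded as a function of $\psi$. The calculation leading to (10) shows that $Z+\Omega U=(g/R)(u'-iu)$. Thus, between vertices,

$$
\Xi:=e^{i\psi}(u'-iu)=\frac{Z\eta_0+Uz_0}{g}.
$$

By (6) and (11), $\dot\Xi=EB\eta_0/g^2$. That is,

$$
d\Xi=Ee^{i\psi}\,d\beta,\qquad\text{or equivalently}\qquad (u''+u)\,d\psi=E\,d\beta. \tag{13}
$$

In particular $u'$ is bounded. Now $gu'=R(Z+U\operatorname{Re}\Omega)$ is a $C^1$ function of $s$. It is even about each vertex, because $\operatorname{Re}\Omega=-\dot R/(R\dot\kappa)$. It therefore vanishes at each vertex together with its derivative, and so $u'\to0$ there. Hence (13) holds on the whole circle, with no point masses. This gives the formula for $q(u,\chi)$.

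It remains to check signs, using $\Lambda\le\pi$. Integrating (13) against $\cos(\psi-\Lambda/2)$ gives

$$
E\int_0^\Lambda\cos(\psi-\Lambda/2)\,d\beta=\big(u(0)+u(\Lambda)\big)\sin(\Lambda/2).
$$

So $E>0$, by (12). For $0\le\psi\le\Lambda/2$ we then have

$$
u(\psi)=u(0)\cos\psi+E\int_0^\psi\sin(\psi-t)\,d\beta(t)>0 .
$$

The same argument from the other end covers $[\Lambda/2,\Lambda]$. Since $u$ is $\mathcal G$-invariant, it is positive everywhere. $\square$

## 6 Proof of Theorem 4.2

**(a)** On $W^{1,2}(\mathbb R/2\pi w\mathbb Z)$, the form $q$ has index $2w-1$, and its null space is spanned by $\cos\psi$ and $\sin\psi$. This gives the upper bound. The functions $\sin(j\psi/w)$, $1\le j<w$, are odd, and $q$ is negative definite on their span. Lemma 5.3 gives the lower bound.

Let $w\le k$. By Lemma 5.4, $q(u)<0$, and admissible variations are mapped into the $q$-orthogonal complement of $u$. So the index is at most $2w-2$.

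Let $\mathcal N$ be the span of $\cos(j\psi/w)$ and $\sin(j\psi/w)$ for $1\le j<w$. The shift by $2\Lambda$ multiplies $e^{ij\psi/w}$ by $e^{2\pi ij/k}\ne1$. So Lemma 5.3 applies to all of $\mathcal N$, and the index equals $2w-2$.

The space $\mathcal N\oplus\mathbb Ru$ is a maximal negative subspace for $q$. On its $q$-orthogonal complement, therefore, $q\ge0$, with equality only on the null space of $q$. If $V$ is in the null space of $Q$, its $\chi$ lies in this complement and $q(\chi)=0$. Then $\eta$ is a combination of $\eta_1$ and $\eta_2$, and $V\in\mathcal S$ by (8). Conversely, $\mathcal S$ lies in the null space by Theorem 5.2.

When $w=1$ we have $w\le k$ and $\mathcal N=\{0\}$. The argument then shows:

$$
V\text{ is $T$-periodic},\quad \kappa_*\!\int f=0,\quad V\notin\mathcal S\quad\Longrightarrow\quad Q(V)>0. \tag{14}
$$

**(b)** If $w\ge2$, the variation given by Lemma 5.3 for $\sin(\psi/w)$ violates the necessary condition of Proposition 3.1.

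Let $w=1$. The form $Q$ is the sum of $\int av^2$ and a weakly sequentially continuous form, so it is a Legendre form. A positive definite Legendre form is coercive [7]. Thus (14) gives coercivity on closed complements of $\mathcal S$.

Take an admissible curve with control $\tilde\kappa$ close to $\kappa$ in $L^\infty$. A shift $\tau\in[-\sigma,\sigma]$ minimizing $\|\tilde\kappa-\kappa(\cdot+\tau)\|_{L^2}$ is small, since $2\sigma$ is the least period of $\kappa$. Passing to an equivalent curve, we may therefore assume that the initial states agree, that $\Delta:=\tilde\kappa-\kappa$ is small in $L^\infty$, and that $\int\Delta\,\dot\kappa=0$.

The constraints are finitely many smooth functions of the control in $L^2$. So $\Delta$ lies within $O(\|\Delta\|_{L^2}^2)$ of the control $v$ of an admissible variation with $V(0)=0$ and $\int v\dot\kappa=0$. Such variations form a closed complement of $\mathcal S$. Taylor expansion of the Lagrangian shows that the cost changes by $\frac12Q(V)+o(\|\Delta\|^2_{L^2})$ as $\|\Delta\|_{L^\infty}\to0$. By coercivity, this is non-negative for small $\Delta$.

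**(c)** The four vertex theorem holds for simple closed curves in all three geometries [8], so $k\ge2$. There is an orientation preserving isometry taking $x(s)$ to $x(s+2\sigma)$ for all $s$. It fixes no point of the curve and preserves each disc bounded by the curve. By Brouwer's theorem it is a non-trivial rotation about a point $o$ inside the curve. On the sphere, the antipode of $o$ lies on the other side.

The Killing field of $V_*$ is invariant under this rotation. So it equals $c\,\partial_\vartheta$, with $c\ne0$, in polar coordinates about $o$. Write the metric as $dr^2+S(r)^2d\vartheta^2$ and put $C:=dS/dr$, so that $C^2+KS^2=1$. Let $\alpha$ be the angle from $\partial_r$ to $\mathbf t$. Then

$$\dot r=\cos\alpha,\qquad h=cS\sin\alpha,\qquad g=cS\cos\alpha .$$

The real and imaginary parts of $e^{i\vartheta}(\partial_r+i(C/S)\partial_\vartheta)$ complete $\partial_\vartheta$ to a basis of Killing fields. The corresponding complex rigid variation is

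$$
e^{i\vartheta}\big(\cos\alpha+iC\sin\alpha,\ -\sin\alpha+iC\cos\alpha,\ -iKS\big).
$$

Writing (5) as $\eta=g\varphi-\dot he-\dot gf$, we find for this variation

$$
\eta=-c\,e^{i\vartheta}(S\dot\alpha+i\dot r). \tag{15}
$$

Suppose that $o$ lies to the left of the curve, so that $e^{i\vartheta}$ has winding number $1$. Since $g=cS\dot r$, the vertices are the points nearest to and farthest from $o$. At both kinds of point $\partial_r$ is the outward normal, so $\alpha=\pi/2$ modulo $2\pi$.

Between vertices $\cos\alpha\neq0$. So we may take $\alpha=\pi/2$ at every vertex, with $\alpha<\pi/2$ while $r$ increases and $\alpha>\pi/2$ while $r$ decreases. In each period $2\sigma$, therefore, $\alpha+ir$ describes a simple closed curve clockwise. This curve is regular, because (15) never vanishes. By the theorem of turning tangents, the last factor in (15) has winding number $-k$ over $[0,T]$. Hence $w=|1-k|=k-1$.

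If $o$ lies to the right, both winding numbers change sign. In either case, part (a) gives index $2k-4$. $\square$

## 7 Global Optimality in the Plane

Throughout this section $K=0$. We first compute the twist of curves that need not be simple.

**Lemma 7.1.** *Take a non-circular extremal. If $p\ne0$, then $k=|m+w\operatorname{sgn}p|$. If $p=0$, then $m=0$, $\kappa_*=0$ and $w=k$.*

*Proof.* Let $p\neq0$. For the two coordinate translations, $\omega=-p$ and $\eta_1+i\eta_2=-(\dot h+i\dot g)\mathbf t$. By (6) and (7), this function has winding number $-w\operatorname{sgn}p$. As $g^2+h^2-2pM$ is constant, the point $h+ig$ determines $(M,\dot M)$. So $h+ig$ describes a regular simple closed curve in each period $2\sigma$. Hence $-w\operatorname{sgn}p=m\pm k$.

Let $p=0$. Then $\xi:=h\mathbf t+g\mathbf n$ is a non-zero constant vector. So $\int h=0$, and also $\int\kappa h=-\int\dot g=0$. We have $h=\pm|\xi|$ at the vertices and $|h|<|\xi|$ elsewhere.

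Suppose that $h=-|\xi|$ at a vertex. By strict convexity of $H$, $h$ is then a strictly monotone function of $\kappa$, vanishing at some value $\kappa_1$. This contradicts $\int(\kappa-\kappa_1)h=0$.

So $h=|\xi|$ at all vertices, and $\kappa_*=0$. The tangent omits the direction $-\xi$, so $m=0$. The translation by $i\xi$ has $\eta=|\xi|^2\kappa$, which has $2k$ zeros because $\int\kappa=0$. $\square$

**Proof of Theorem 4.3.** We begin with (c). Minimize over $\kappa\in L^1$. Superlinear growth makes a minimizing sequence weakly compact. With the initial state fixed, the states converge uniformly along a subsequence, and $J$ is weakly lower semicontinuous. So a minimizer exists.

If it is not a circle, apply the proof of Lemma 2.1 to bounded perturbations supported on sets where $\kappa$ is bounded. These are dense in $L^1$, so the linearized constraints remain surjective and $L'(\kappa)=M$ almost everywhere. Thus $\kappa$ is bounded, which proves (c).

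For (a) and (b) we may assume that

$$
I=\mathbb R,\qquad 0<a_-\le L''\le a_+ . \tag{16}
$$

Indeed, any comparison involves only two curves, and we can modify $L$ outside a compact interval containing the ranges of both controls in its interior.

*Step 1: the local minimizers form a curve.* For $y=(M_0,h_0,p)\in\mathbb R^3$, solve (2) with $\kappa=(L')^{-1}(M)$ and $(M,g,h)(0)=(M_0,0,h_0)$. Let $x=x_1+ix_2$ be the curve with this curvature, with $\mathbf t=e^{i\theta}$, $x(0)=0$ and $\theta(0)=0$. It is symmetric about the vertical axis. The vector $Y:=g\mathbf t-h\mathbf n$ satisfies $\dot Y=p\mathbf t$. So

$$
Y=px-ih_0,\qquad M=M_0-h_0x_2+\tfrac12p|x|^2 . \tag{17}
$$

The restriction to $[-T/2,T/2]$ is a closed extremal with turning number $m$ exactly when

$$
\theta(T/2)=\pi m,\qquad x_1(T/2)=0, \tag{18}
$$

since these equations also give $g(T/2)=0$.

Let $\Sigma$ be the set of solutions of (18) with $\dot g(0)>0$ and $w=1$. By Theorem 4.2, every non-circular weak local minimizer of turning number $m$, whatever its area, is equivalent to a curve of $\Sigma$.

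We claim that $y\mapsto(\theta(T/2),x_1(T/2),\mathcal A)$ has invertible derivative on $\Sigma$. A vector $(\hat M_0,\hat h_0,\hat p)$ in the kernel produces an admissible variation with $V(0)=0$ and $v$ even. Differentiating (17) gives

$$\zeta=\hat M_0-\hat h_0x_2+\tfrac12\hat p|x|^2 .$$

This is the first component of a periodic solution of the linear system (2), with $\hat p$ in place of $p$. So (3) gives

$$Q(V)=\hat p\int f=0.$$

By (14), $V\in\mathcal S$, and $v$ is a multiple of the odd function $\dot\kappa$. Hence $v=0$, $V=0$ and $\zeta=0$. The curve lies in no circle or line, so the kernel vector is zero.

Since $w$ is locally constant, $\Sigma$ is a one dimensional manifold with $\mathcal A$ as a local coordinate. By (3),

$$
dJ/d\mathcal A=-p\quad\text{on }\Sigma. \tag{19}
$$

*Step 2: compactness.* Take a sequence in $\Sigma$ with $J$ bounded above. By (16), $\kappa$ and $M$ are bounded in $L^2$. Along a subsequence the curves converge in $C^1$.

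If the limit is not a circle, the functions $1,x_2,|x|^2$ are linearly independent on it. By (17), the parameters $y$ are then bounded. Any limit point is a non-circular solution of (18), with $\dot g(0)>0$ and $w=1$, so it lies in $\Sigma$.

*Step 3: continuation.* Start from a point of $\Sigma$ with $p\ne0$. Follow $\Sigma$, moving $\mathcal A$ in the direction of $\operatorname{sgn}p$, for as long as this is possible with $p\neq0$. The area is bounded, and $J$ decreases by (19). By Steps 1 and 2, the branch either ends at a point of $\Sigma$ with $p=0$, or its curves converge to the $m$-fold circle.

If $m=0$, only the first alternative is possible. If $m\ge1$, only the second is, by Lemma 7.1. In that case

$$
\operatorname{sgn}p=\operatorname{sgn}(A_m-\mathcal A)\neq0,\qquad k=m+\operatorname{sgn}p\qquad\text{on }\Sigma. \tag{20}
$$

The next two steps show that $\mathcal A$ is injective on $\Sigma$.

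*Step 4: the case $m\geq1$.* Two points with the same area give branches with the same $k$. By Step 1, these branches either coincide or are disjoint. We show that they meet.

Put $\kappa_\circ:=2\pi m/T$, and let $\mathcal A\to A_m$ along one branch. Let $(p_\infty,h_\infty)$ be a limit point of $(p,h_0)/(|p|+|h_0|)$. By (17), the corresponding limit of $g/(|p|+|h_0|)$ is

$$(p_\infty/\kappa_\circ-h_\infty)\sin\kappa_\circ s .$$

This function is non-negative on $[0,\sigma]$ and vanishes at $\sigma$. Since $\kappa_\circ\sigma=\pi m/k\ne\pi$, it is zero. It follows from (17) that, uniformly in $s$,

$$
g/p\to0,\qquad h/p\to1/\kappa_\circ . \tag{21}
$$

Next we bound $p$. By (2),

$$
\ddot g+(\kappa^2+h/a)g=0. \tag{22}
$$

If $p>0$, Sturm comparison and (4) give $\min h\le a_+(\pi/\sigma)^2$. If $p<0$, multiply (22) by $g$ and integrate. With norms in $L^2(0,\sigma)$, we get

$$
\|\dot g\|^2+\frac{\min|h|}{a_+}\|g\|^2\le\|\kappa\|^2\max g^2\le\|\kappa\|^2\|g\|\,\|\dot g\| ,
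$$

so $\min|h|\le a_+\|\kappa\|^4/4$. In both cases $p$ is bounded, by (21).

Hence $g\to0$ and $\kappa\to\kappa_\circ$ uniformly. Sturm comparison in (22) now gives

$$h\to h_\circ:=L''(\kappa_\circ)\big((\pi/\sigma)^2-\kappa_\circ^2\big).$$

So both branches converge to the same point $y_\circ:=(L'(\kappa_\circ),h_\circ,\kappa_\circ h_\circ)$.

Near $y_\circ$ use the coordinates $(M_0,h_0,\varepsilon)$, where $\varepsilon:=\dot g(0)$. Write $g=\varepsilon G$, where $G$ solves (22) with $G(0)=0$ and $\dot G(0)=1$. Both branches satisfy

$$\theta(\sigma)=\kappa_\circ\sigma,\qquad G(\sigma)=0 .$$

By (H), the left sides are $C^1$ functions of the coordinates. At $\varepsilon=0$ the curvature is the constant $(L')^{-1}(M_0)$, and they equal $\kappa\sigma$ and $\nu^{-1}\sin\nu\sigma$, where $\nu^2=\kappa^2+h_0/a$. Their Jacobian in $(M_0,h_0)$ at $y_\circ$ is triangular and invertible.

So the solutions near $y_\circ$ form a single arc, parameterized by $\varepsilon$. Each branch contains all points of this arc with small $\varepsilon>0$. Thus the branches meet.

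*Step 5: the case $m=0$.* By Steps 1 and 3, it is enough to show that $\Sigma$ has at most one point with $p=0$. We hold $p=0$, drop the area constraint, and deform the integrand:

$$L_t:=(1-t)L+t\kappa^2/2,\qquad 0\le t\le1 .$$

By Lemma 7.1, $\kappa_*=0$, so (14) applies to all periodic variations. The argument of Step 1, with $\hat p=0$, shows that (18) has invertible derivative in $(M_0,h_0)$. So solutions with $w=1$ continue uniquely in $t$.

Along such a continuation, (3) gives $dJ/dt=\int(\kappa^2/2-L(\kappa))$. By (16) and Gronwall's inequality, $\kappa$ stays bounded in $L^2$. Step 2 applies uniformly in $t$, and no circle has $m=0$. So the continuation reaches $t=1$, and distinct solutions remain distinct.

At $t=1$ we have a closed Euler elastica with $k=w=1$. Up to similarity and multiple covering, the only non-circular closed planar elastica is the figure eight (see [10], [14]). Its length and the choice of $s=0$ determine $y$. So there is at most one solution.

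*Step 6: conclusion.* If $m\ge1$ and $A=A_m$, then (20) shows that the circle is the only possible weak local minimizer. Otherwise the class contains no circle, and at most one point of $\Sigma$ has area $A$. So there is at most one weak local minimizer up to equivalence. Under (16), a non-empty class has a global minimizer by (c), and it must be this one. The vertex counts follow from (20) and Lemma 7.1. $\square$

## 8 Example

Because $L$ is arbitrary, it can be fitted to a given curve. This yields a geometric inequality in which no integrand appears.

**Corollary 8.1.** *Let $\gamma$ be a positively oriented simple closed plane curve with exactly four vertices. Suppose that its curvature is $\kappa=\phi(|x|^2)$, where $\phi$ is $C^2$ and $\phi'>0$. Let $\tilde\gamma$ be a closed $C^{1,1}$ curve of the same length whose curvature is a rearrangement of $\kappa$ with respect to arclength. Then $\mathcal A(\tilde\gamma)\ge\mathcal A(\gamma)$, with equality only if the curves are equivalent.*

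*Proof.* Choose $L$ satisfying (H) and (16), with $L'=\phi^{-1}$ on the range of $\kappa$. Then $\gamma$ is an extremal, with

$$M=|x|^2,\qquad g=2x\cdot\mathbf t,\qquad h=-2x\cdot\mathbf n,\qquad p=2.$$

By Theorem 4.2(c), $w=1$. So $\gamma$ is the unique minimizer in its class.

The curve $\tilde\gamma$ has the same cost and turning number as $\gamma$. If the areas are equal, the curves are therefore equivalent. If $\mathcal A(\tilde\gamma)<\mathcal A(\gamma)$, Step 3 joins the minimizer of area $\mathcal A(\tilde\gamma)$ to $\gamma$ by a branch along which $J$ strictly decreases. Then $J(\tilde\gamma)>J(\gamma)$, a contradiction. $\square$

An ellipse with semi-axes $\ell_1\ne\ell_2$ satisfies the hypotheses, since

$$\kappa=\ell_1\ell_2\,(\ell_1^2+\ell_2^2-|x|^2)^{-3/2}.$$

So if an ellipse is cut into arcs, and these are reassembled into a non-congruent convex $C^1$ curve, the enclosed area strictly increases.

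The ellipse also gives an independent check of the theorems. The fitted integrand is $L=-\kappa^{1/3}$ on $I=(0,\infty)$, up to a positive factor and an affine term. Theorems 4.2 and 4.3 then assert that the ellipse uniquely maximizes $\int\kappa^{1/3}ds$ among ovals of its length and area. This agrees with the classical affine isoperimetric inequality.
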